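# Revealing a Common Density from a Few Heterogeneous Subjects: Rates and Limits under Unknown Sharp-Edged Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Group studies often seek the distribution of a component shared by all subjects, when each subject's data carry additive noise with its own unknown law. We show that a fixed number of noisy subjects can suffice, as few as two in one dimension. We assume that the noises are bounded, have sharp edges of a known order $\beta$, and are uniformly coprime. We also assume that the characteristic function of the common component decays like $|t|^{-s}$, and no faster, where $s>d/2$ and $s+\beta\ge2$. The shapes and supports of the noises are unknown, and the samples are unpaired.

From $n$ samples per subject in $\mathbb R^d$, our estimator has $L^2$ error $n^{-\min(s-d/2,\,2)/(2s+2\beta)}$, up to logarithms. For $s\le2+d/2$, this is the minimax rate even when all the noise laws are known. For $d=1$ and $\beta\ge1$, we prove that the exponent is optimal for every $s$. The problem is then easiest at $s=5/2$, and further smoothness makes it harder. For $d\ge2$ and $s>2+d/2$, our upper and lower bounds do not match.

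## 1. Introduction

Measurements from several subjects are often pooled to expose structure that is common to a population. Zhitnikov, Mulayoff and Michaeli (2018) model each subject as a common random vector plus noise with a subject-specific law. They prove that the common covariance can be estimated consistently as the number of subjects grows. For the common density, they keep at each frequency the subject whose characteristic function is largest, a rule also used in image deblurring (Delbracio & Sapiro, 2015). They give no guarantee for this rule, and in a fixed group it retains the attenuation of the best subject. This leaves open whether the common density can be recovered when *every* subject is noisy, and how accurately.

Deconvolution theory usually relies on information that is missing here. The noise law may be known (Fan, 1991), known up to scale (Butucea & Matias, 2005), or measured separately (Johannes, 2009; Benhaddou, 2018). Repeated-measurement methods observe the *same realization* of the signal twice (Kotlarski, 1967; Li & Vuong, 1998; Capitao-Miniconi et al., 2024). Delaigle and Hall (2016) assume symmetric noise and an asymmetric signal. Gassiat et al. (2022) assume independent blocks of noise coordinates and obtain logarithmic rates.

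The closest methods come from multichannel blind deconvolution. Finite filters without common zeros are determined by a linear cross-relation between their outputs (Xu et al., 1995; Harikumar & Bresler, 1999). Lee et al. (2018) give error bounds for filters in known random subspaces. In our problem each filter is an unknown probability measure with unknown support, so there is no finite-dimensional spectral gap to use.

In this paper we give what are, to our knowledge, the first minimax rates for this nonparametric problem. The table lists the optimal exponent $\gamma$ in the $L^2$ error $n^{-\gamma+o(1)}$. It concerns the uniformly coprime class of Section 2, with at least $d+1$ subjects and $\beta\ge(d+1)/2$.

| Regime | Known noise | Unknown noise |
|---|---|---|
| $s\le 2+d/2$ | $\frac{s-d/2}{2(s+\beta)}$ | $\frac{s-d/2}{2(s+\beta)}$ |
| $s>5/2,\ d=1$ | $\frac{s-1/2}{2(s+\beta)}$ | $\frac1{s+\beta}$ |
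| $s>2+d/2,\ d\ge2$ | $\frac{s-d/2}{2(s+\beta)}$ | between $\frac1{s+\beta}$ and $\frac1{s+\beta-d/2}$ |

For densities with fine structure, heterogeneity is therefore as useful as knowing every noise law. As $s\to\infty$, however, the known-noise exponent tends to $1/2$ and the unknown-noise exponent tends to zero.

## 2. Problem formulation

For $j=1,\dots,m$, let
$$x_j=u+v_j\in\mathbb R^d, \tag{1}$$
where $v_j$ is independent of $u$. We observe $n$ draws from the law of each $x_j$, and all $mn$ draws are independent. The number $m$ is fixed. Our goal is to estimate the density $p_u$.

Write $\mathcal Ff(t)=\int e^{it\cdot x}f(x)\,dx$ and $\langle t\rangle=1+|t|$. Collect the characteristic functions of the subjects and of the noises in vectors $\varphi_x,\varphi_v\in\mathbb C^m$, so that $\varphi_x=\varphi_u\varphi_v$. Let $H(y)$ be the maximum of $y\cdot x$ over the supports of all the $v_j$.

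Fix $s>d/2$, $\beta\ge0$, $\kappa\ge0$ and $A\ge1$, with $a:=s+\beta\ge2$. The class $\mathcal P$ consists of the models that satisfy the following for all $t\in\mathbb R^d$, all unit $q\in\mathbb R^d$ and all $z\in\mathbb C$.

**(A1) Bounded noise.** We have $|v_j|\le A$, $\sum_j\mathbb Ev_j=0$ and $\|\varphi_v(t)\|\le A\langle t\rangle^{-\beta}$.

**(A2) Sharp edges and diversity.**
$$\|\varphi_v(zq)\|\ge\begin{cases}A^{-1}\langle z\rangle^{-\beta}e^{H(-(\operatorname{Im}z)q)},&|\operatorname{Im}z|\ge A,\\ A^{-1}\langle z\rangle^{-\beta-\kappa},&|\operatorname{Im}z|<A.\end{cases}$$

**(A3) Common component of order $s$.** We have $\mathbb E|u|^{1/2}\le A$ and $|\varphi_u(t)|\le A\langle t\rangle^{-s}$. The set
$$E_q=\{r\in\mathbb R:|\varphi_u(rq)|\ge A^{-1}\langle r\rangle^{-s}\}$$
meets every interval of length $A$ in measure at least $1/A$.

The centering in (A1) only fixes the location of $u$. The first line of (A2) prevents the noise from fading too quickly at the boundary of its support. The second excludes common zeros, and hence a factor shared by all the noises, which could not be distinguished from $u$. It is a form of the strong coprimality used for known kernels (Casey & Walnut, 1994). We call the case $\kappa=0$ *uniformly coprime*. Spectral lower bounds like (A3) also appear in Butucea and Matias (2005). Section 5 gives examples.

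Constants $c,C$ may depend on $d,m,s,\beta,\kappa,A$ and on fixed auxiliary choices. We use two standard facts.

**(F1)** If $g$ is the Fourier transform of a finite measure on $[-L,L]$ and $|g(r)|\le M\langle r\rangle^\gamma$ on $\mathbb R$, then $|g(z)|\le C_\gamma M\langle z\rangle^\gamma e^{L|\operatorname{Im}z|}$. This is the Phragmén–Lindelöf theorem for $g(z)e^{\pm iLz}(z\pm i)^{-\gamma}$.

**(F2)** Suppose $|\mathcal Ff|\le M$, where $M(t+t')\le M(t)\langle t'\rangle^C$. Multiplying $f$ by a fixed $C_c^\infty$ function preserves this bound up to a constant, since it convolves $\mathcal Ff$ with a Schwartz function. In particular, if $f$ is supported in a fixed ball, each derivative of $\mathcal Ff$ is $O(M)$.

## 3. Common density estimation

Suppose we have estimates of the subjects' characteristic functions with
$$\|\hat\varphi_x(t)-\varphi_x(t)\|\le\epsilon\qquad\text{for }|t|\le1/\epsilon. \tag{2}$$
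Put $\ell=\log(1/\epsilon)$. For $F,G\in\mathbb C^m$, let $F\wedge G=(F_iG_j-F_jG_i)_{i<j}$, so that $\|F\wedge G\|^2=\|F\|^2\|G\|^2-|F^*G|^2$.

We begin with the idea behind the method. Projecting on a direction $q$ makes the problem one-dimensional. The true noise vector $F$ satisfies the cross-relation $\varphi_x\wedge F=0$. Since $F$ has no zeros, any other entire solution is $G=hF$ with $h$ entire. If the noises described by $G$ are no wider and no rougher than the true ones, then $h$ is bounded, and Liouville's theorem gives $h=1$.

We therefore look for the *narrowest* noises that are compatible with the data. With inexact data, $h$ is nearly analytic in a region of some radius $T$. Its value and slope at zero are fixed by mass and centering, which leaves an error of order $|t|^2/T^2$.

**Algorithm 1** (Narrowest-noise deconvolution)

*Input:* $\hat\varphi_x,\epsilon,\beta,\kappa,A$. For each unit vector $q$:

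1. Find the smallest $L\le A$ for which there are $m$ probability measures on $[-L,L]$ whose characteristic functions $G=(G_1,\dots,G_m)$ satisfy
$$\|G(r)\|\le A\langle r\rangle^{-\beta}\quad(r\in\mathbb R),\qquad \|\hat\varphi_x(rq)\wedge G(r)\|\le\epsilon A\langle r\rangle^{-\beta}\quad(|r|\le1/\epsilon). \tag{3}$$
2. Translate these measures by a common amount so that their means sum to zero. Call the resulting vector of characteristic functions $\tilde G$.
3. If $0\le r\le1/\epsilon$ and $\|\hat\varphi_x(rq)\|\ge\epsilon\ell^3\langle r\rangle^{3\kappa}$, set
$$\hat\varphi_u(rq)=\tilde G(r)^*\hat\varphi_x(rq)/\|\tilde G(r)\|^2 .$$
Otherwise set $\hat\varphi_u(rq)=0$.

*Output:* $\hat p_u=\operatorname{Re}\mathcal F^{-1}\hat\varphi_u$.

### 3.1. Implementation

For fixed $L$, the constraints (3) are convex in the measures, and the feasible set grows with $L$. Step 1 is thus a one-parameter search over convex feasibility problems. The minimum is attained by weak compactness. We fix a measurable choice of minimizer, and return zero wherever a step is undefined. The algorithm does not use $s$. We do not analyze its discretization.

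### 3.2. Rate of convergence

Set
$$\sigma=\min(s-d/2,\,2),\qquad b=a+3\kappa,\qquad T=(\epsilon\ell^2)^{-1/b}.$$

**Theorem 1** (Recovery from a fixed group). *There is $\epsilon_0>0$ such that, for every model in $\mathcal P$ and every input satisfying (2) with $\epsilon\le\epsilon_0$,*
$$|\hat\varphi_u(t)-\varphi_u(t)|\le C\min\big\{|\varphi_u(t)|,\ \epsilon\ell^3\langle t\rangle^{\beta+4\kappa}\big\}+C|\varphi_u(t)|\min\big\{1,\ \langle t\rangle^2/T^2\big\} \tag{4}$$
*for all $t$. With the empirical characteristic functions and $\epsilon$ as in Lemma 2 below, for large $n$ and with probability at least $1-1/n$,*
$$\|\hat p_u-p_u\|_2\le C(\log n)^4\,n^{-\sigma/(2a+8\kappa)}. \tag{5}$$

When $\kappa=0$, the first term of (4) is the usual error of thresholded deconvolution with known noise. The second is the cost of not knowing the noise. It has the size of one additional blur of width $1/T$.

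The proof uses two lemmas, which are proved in the Supplementary Material.

**Lemma 1.** *Under the assumptions of (4), for all $q$ and $|r|\le T/2$,*
$$\|\tilde G(r)-\varphi_v(rq)\|\le C\langle r\rangle^2T^{-2}\,\|\varphi_v(rq)\|.$$

**Lemma 2.** *For large $n$, the empirical characteristic functions satisfy (2) with $\epsilon=C_0\sqrt{(\log n)/n}$ and probability at least $1-1/n$. Here $C_0$ depends only on $d$ and $m$.*

*Proof of Theorem 1.* Suppose that step 3 keeps $t=rq$. Then
$$A^2\langle r\rangle^{-a}\ge\|\varphi_x(t)\|\ge\tfrac12\epsilon\ell^3\langle r\rangle^{3\kappa},$$
so $\langle r\rangle^b\le2A^2T^b/\ell$. For small $\epsilon$, Lemma 1 applies and gives $\|\tilde G(r)\|\ge\|\varphi_v(t)\|/2$. Therefore
$$|\hat\varphi_u(t)-\varphi_u(t)|\le\frac{\|\hat\varphi_x(t)-\varphi_u(t)\tilde G(r)\|}{\|\tilde G(r)\|}\le\frac{2\epsilon}{\|\varphi_v(t)\|}+C|\varphi_u(t)|\frac{\langle t\rangle^2}{T^2}.$$
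The first term on the right is at most $2A\epsilon\langle t\rangle^{\beta+\kappa}$ by (A2). It is also at most $|\varphi_u(t)|$, because $\|\varphi_x(t)\|\ge2\epsilon$.

If $t$ is discarded, the error is $|\varphi_u(t)|=\|\varphi_x(t)\|/\|\varphi_v(t)\|$. For $|t|\le1/\epsilon$, this is at most $2A\epsilon\ell^3\langle t\rangle^{\beta+4\kappa}$. For $|t|>1/\epsilon$, it is at most $A\langle t\rangle^{-s}\le A\epsilon\langle t\rangle^\beta$. This proves (4).

Since $|\varphi_u|\le A\langle t\rangle^{-s}$, the two terms of (4) have $L^2$ norms at most $C(\epsilon\ell^3)^{(s-d/2)/(a+4\kappa)}$ and $CT^{-\sigma}\sqrt\ell$. Both are at most $C\ell^3\epsilon^{\sigma/(a+4\kappa)}$. Plancherel's theorem and Lemma 2 give (5). ∎

## 4. Limits of common density estimation

Call $r_n$ *unattainable* if, for all large $n$, every estimator satisfies
$$\sup_{\mathcal P}\mathbb P\big(\|\hat p-p_u\|_2\ge r_n\big)\ge1/4.$$

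**Theorem 2** (Lower bounds). *Let $\kappa=0$, and let $A$ be sufficiently large in terms of $d,m,s,\beta$.*

1. *The error $c\,n^{-(s-d/2)/(2a)}$ is unattainable, even if the noises are any fixed, known laws satisfying (A1) and (A2).*
2. *If $m\ge d+1$ and $\beta\ge(d+1)/2$, then $c\,n^{-1/(a-d/2)}$ is unattainable.*
3. *If $d=1$, $m\ge2$, $\beta\ge1$ and $s>1$, then $n^{-\gamma}$ is unattainable for every $\gamma>1/a$.*

Theorems 1 and 2 give the table in Section 1. For its known-noise column, replace $\tilde G$ by the truth in step 3, which removes the second term of (4).

All three constructions start from the density $p_0$ with characteristic function $\varphi_0(t)=\langle t\rangle^{-s}$. It is a mixture of isotropic Cauchy densities whose scale has a gamma law of shape $s$. Hence $p_0(x)\ge c\langle x\rangle^{-d-1}$, and $p_0$ has a finite moment of order $1/2$. Parts 2 and 3 also need reference noises (see the Supplementary Material for the proof).

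**Lemma 3.** *Let $\beta\ge(d+1)/2$, and let $\alpha_1,\dots,\alpha_m$ affinely span $\mathbb R^d$. Define densities on the unit ball by*
$$w_j(x)\propto e^{\alpha_j\cdot x}(1-|x|^2)^{\beta-(d+1)/2}.$$

*(a) There is $\eta_0>0$ such that all densities $w_j'$ with $w_j/2\le w_j'\le2w_j$ and $|\mathcal Fw_j'-\mathcal Fw_j|\le\eta_0\langle t\rangle^{-\beta}$ satisfy (A1) and (A2) after centering, with $\kappa=0$ and a fixed $A$.*

*(b) For large real $r$, we have $\mathcal Fw_j(rq)=e^{ir}S_+(r)+e^{-ir}S_-(r)$, where $|S_\pm^{(l)}(r)|\le C_lr^{-\beta-l}$ uniformly in $q$.*

Centering adds one bounded vector to all the noises and subtracts it from $u$. This changes neither the data nor $|\varphi_u|$. In parts 2 and 3 we separate models through $|\varphi_u|$ alone, so we may ignore the centering.

### 4.1. Known noise

*Proof of part 1.* Let $T=n^{1/(2a)}$ and $\mathcal K=\mathbb Z^d\cap[T,2T]^d$. For signs $\xi_k$, put $P_\xi(x)=\sum_{k\in\mathcal K}\xi_k\cos(k\cdot x)$. By Hoeffding's inequality on a fine grid, at least half of the sign vectors satisfy $\|P_\xi\|_\infty\le CT^{d/2}\sqrt{\log T}$. A greedy selection gives $e^{cT^d}$ of them at pairwise Hamming distance at least $|\mathcal K|/4$.

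Choose a real $\chi\in C_c^\infty$ whose $2\pi\mathbb Z^d$-translates sum to one. For a small constant $\eta$, set
$$p_\xi=p_0+\eta T^{-s}\chi P_\xi .$$
The perturbation integrates to zero and tends to zero uniformly, so $p_\xi$ is a density. Its Fourier transform is $O(\eta T^{-s}\langle\operatorname{dist}(t,\pm\mathcal K)\rangle^{-N})$ for every $N$, and hence $O(\eta\langle t\rangle^\beta(T+|t|)^{-a})$. Thus (A3) holds.

Each subject's density changes only on a fixed ball, where the unperturbed density is bounded below. By Plancherel's theorem and (A1), the $\chi^2$ divergence is at most $C\eta^2T^{d-2a}$ per sample. The total Kullback–Leibler divergence is therefore at most $C\eta^2T^d$. The selected densities are $c\eta T^{d/2-s}$ apart in $L^2$. Fano's inequality (Tsybakov, 2009) completes the proof. ∎

### 4.2. Moving a small blur from the noise to the signal

*Proof of part 2.* Let $T=n^{1/(2a-d)}$. Fix an integer $N\ge a$ and a small constant $\eta$. Put
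$$\lambda(t)=1-\eta+\eta\varphi_B(t/T),$$
where $\varphi_B$ is the characteristic function of the uniform law on the unit ball. Then $\varphi_0\lambda$ is the characteristic function of a law satisfying (A3), and
$$\big\||\varphi_0\lambda|-|\varphi_0|\big\|_2\ge c\eta T^{-2}. \tag{6}$$
Taylor's theorem gives a real even polynomial $P$, with $P(0)=0$ and coefficients bounded uniformly in $\eta$, such that
$$1/\lambda(t)=1+\eta P(t/T)+O\big(\eta(|t|/T)^N\big),\qquad|t|\le T.$$

We now sharpen the noises without enlarging their supports. Choose a real $\omega\in C_c^\infty(1,2)$ with integral one and vanishing moments of orders $1,\dots,N-1$. Writing $\theta=1-r/T$, define
$$\bar w_j(x)=\int\omega(r)\,\theta^{-d}w_j(x/\theta)\,dr,\qquad w_j'=w_j+\eta P(i\nabla/T)\bar w_j .$$

Derivatives of $\bar w_j$ of order $l$ are bounded by $C_lT^lw_j$. This is clear for $|x|\le1/2$. For $|x|\ge1/2$, substitute $\rho=|x|/\theta$ to get
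$$\bar w_j(x)=T\int\omega\big(T(1-|x|/\rho)\big)\,(\rho/|x|)^{d-1}\,w_j(\rho x/|x|)\,\frac{d\rho}\rho .$$
The integrand is smooth in $x$, and each derivative costs a factor $O(T)$. It is supported on an interval of length $O(1/T)$ with $\rho\ge|x|$, which gives the bound. Thus $|w_j'-w_j|\le C\eta w_j$. Also $\int w_j'=1$, since $P(0)=0$.

Next, $\mathcal F\bar w_j(t)=\int\omega(r)\,\mathcal Fw_j(t-rt/T)\,dr$. Taylor's theorem and (F2) give the first bound below. Lemma 3(b) and integration by parts in $r$ give the second, for every $l$:
$$|\mathcal F\bar w_j-\mathcal Fw_j|\le C\langle t\rangle^{-\beta}(|t|/T)^N\quad(|t|\le T),\qquad|\mathcal F\bar w_j|\le C_l\langle t\rangle^{-\beta}(T/|t|)^l\quad(|t|\ge T).$$
Hence $|\mathcal Fw_j'-\mathcal Fw_j|\le C\eta\langle t\rangle^{-\beta}$, and Lemma 3(a) applies. Moreover, $k_j=\lambda\,\mathcal Fw_j'-\mathcal Fw_j$ satisfies
$$|k_j(t)|\le C\eta\langle t\rangle^{-\beta}\min(1,\langle t\rangle/T)^N.$$
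It is the transform of a function supported in a ball of radius two, so its derivatives obey the same bound by (F2).

The densities of subject $j$ in the models $(\varphi_0,w)$ and $(\varphi_0\lambda,w')$ differ by $g_j=\mathcal F^{-1}(\varphi_0k_j)$. Let $l=\lfloor d/2\rfloor+1$. Derivatives of $\varphi_0k_j$ of order at most $l$ are $O(\eta(T+|t|)^{-a})$ for $|t|\ge1$. Since $k_j(0)=0$, they are $O(\eta T^{-N}(1+|t|^{2-l}))$ for $|t|\le1$, which is square integrable. As $2l\ge d+1$,
$$\int\frac{g_j^2}{p_0*w_j}\le C\int\langle x\rangle^{2l}g_j^2\le C\eta^2T^{d-2a}=\frac{C\eta^2}n .$$
For small $\eta$, the two laws of the data are within $1/2$ in total variation. Together with (6), this proves the claim. ∎

Both signals above satisfy $|\varphi_u|\le\langle t\rangle^{-s}$, and the noise class does not depend on $s$. Letting $s$ grow shows that no polynomial rate holds uniformly over a large Sobolev ball of any order. The lower bound in (A3) therefore cannot simply be removed.

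### 4.3. The sharp exponent in one dimension

To reach the exponent $1/a$, we perturb many high-frequency bands, each too weakly to be detected. A Wiener–Hopf factorization makes the densities of the data essentially *linear* in the perturbations, while the common density depends on them *nonlinearly*. We then use priors with matching moments, as in Lepski et al. (1999).

*Proof of part 3.* Fix $\delta\in(0,1/2)$ and an even integer $K\ge4/\delta$. Define
$$n=T^{2a-2\delta},\qquad\Delta=T^\delta,\qquad\eta=(\log T)^{-3}.$$
Take a nonzero $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$. For $0\le k<\lfloor T/\Delta\rfloor$, put $\psi_k(t)=\psi((t-T)/\Delta-k)$. Given $\xi_k\in[0,\eta]$, set
$$R(t)=1+i\sum_k\xi_k\big(\psi_k(t)-\psi_k(-t)\big),\qquad\Lambda(z)=\frac1{2\pi i}\int\frac{\log R(t)}{t-z}\,dt .$$
All estimates below are uniform in $\xi$.

*Step 1: Factorization.* Let $\Lambda_\pm$ be the restrictions of $\Lambda$ to the upper and lower half-planes, extended to the real line. Then $\Lambda_+-\Lambda_-=\log R$ on $\mathbb R$, and $\Lambda(-\bar z)=\overline{\Lambda(z)}$.

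The function $\log R$ is supported in $T\le|t|\le2T$, and its $l$th derivative is $O(\eta\Delta^{-l})$. It follows that
$$|\Lambda_\pm^{(l)}(z)|\le C_l\,\eta\,\Delta^{-l}\log T\,\min(1,T/|z|). \tag{7}$$
Indeed, $\Lambda^{(l)}$ is the Cauchy integral of $(\log R)^{(l)}$. On $|t-\operatorname{Re}z|\le1$, subtract the value at $\operatorname{Re}z$ and use the next derivative. Elsewhere, take absolute values.

By the Paley–Wiener theorem, $e^{\Lambda_\pm}=1+\mathcal Fe_\pm$, where $e_+$ and $e_-$ are real functions supported on $[0,\infty)$ and $(-\infty,0]$. By (7) and Plancherel's theorem, $\|x^le_\pm\|_2\le C_l\Delta^{-l}\sqrt T$. Let $\tilde e_\pm=e_\pm\mathbf 1_{|x|\le1/4}$. Taking $l$ large gives
$$\|e_\pm-\tilde e_\pm\|_1\le n^{-3}. \tag{8}$$

*Step 2: The noises.* Use a smooth partition of unity to write $w_j=w_j^L+w_j^R$, with supports in $[-1,1/4]$ and $[-1/4,1]$. Both parts have transforms $O(\langle t\rangle^{-\beta})$ by (F2). Define
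$$\tilde w_j=w_j+w_j^L*\tilde e_++w_j^R*\tilde e_- .$$

For $-1<x\le1/2$, apply Fourier inversion on the line $\operatorname{Im}z=y=1/(1+x)$. By (F1), (7) and $\beta\ge1$,
$$|w_j^L*e_+(x)|\le C\eta\log T\;e^{y(1+x)}y^{1-\beta}\int\frac{\min(1,T/|t|)}{\langle t\rangle}\,dt\le C\eta(\log T)^2(1+x)^{\beta-1}.$$
Replacing $e_+$ by $\tilde e_+$ changes nothing for $x<-3/4$, and changes the value by $O(n^{-3})$ elsewhere. Since $w_j^L*\tilde e_+$ is supported in $[-1,1/2]$, it is $o(1)w_j$ uniformly. The right-hand part is treated in the same way.

Thus $\tilde w_j=(1+o(1))w_j$. By (7) and (8), also $|\mathcal F\tilde w_j-\mathcal Fw_j|=o(1)\langle t\rangle^{-\beta}$. The mass of $\tilde w_j$ is $Z_j=e^{\Lambda(0)}+O(n^{-3})=1+o(1)$. Lemma 3(a) therefore applies to the noise densities $\tilde w_j/Z_j$.

*Step 3: The common component.* Set
$$\varphi_\xi=\varphi_0\,e^{\Lambda(0)-\Lambda_-},\qquad p_\xi=\mathcal F^{-1}\varphi_\xi .$$
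The exponential equals one at zero, so $\varphi_\xi-\varphi_0$ is continuously differentiable. By (7) and $s>1$, this difference and its second derivative have $L^1$ norm $o(1)$. Hence $|p_\xi-p_0|=o(1)\langle x\rangle^{-2}$, and $p_\xi=(1+o(1))p_0$ is a density. Since also $|\varphi_\xi|=(1+o(1))\varphi_0$, it satisfies (A3).

*Step 4: The data.* By (8), the density $p_\xi*\tilde w_j/Z_j$ of subject $j$ is within $O(n^{-3})$ in $L^1$ of the function whose transform is
$$\varphi_0e^{-\Lambda_-}\big(e^{\Lambda_+}\mathcal Fw_j^L+e^{\Lambda_-}\mathcal Fw_j^R\big)=\varphi_0\,\mathcal Fw_j+(R-1)\,\varphi_0\,\mathcal Fw_j^L .$$
That function is affine in $\xi$:
$$f_{j,\xi}=p_0*w_j+\sum_k\xi_kg_{jk},\qquad\mathcal Fg_{jk}(t)=i\big(\psi_k(t)-\psi_k(-t)\big)\varphi_0(t)\,\mathcal Fw_j^L(t).$$
Each $\mathcal Fg_{jk}$, along with its first two derivatives, is $O(T^{-a})$ and is supported on a set of measure at most $2\Delta$. So $|g_{jk}|\le C\Delta T^{-a}\langle x\rangle^{-2}$ and $\int g_{jk}=0$. Consequently $f_{j,\xi}\ge\frac12p_0*w_j$ is a density, and
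$$\int g_{jk}^2/f_{j,\xi}\le C\int\langle x\rangle^2g_{jk}^2\le C\Delta T^{-2a}=CT^{-\delta}/n. \tag{9}$$
Sampling from the $f_{j,\xi}$ changes the law of all the data by $O(n^{-2})$ in total variation. We may therefore work with these densities.

*Step 5: Two indistinguishable priors.* For $0\le l\le K+1$, put mass $2^{-K}\binom{K+1}l$ at the point $\eta l/(K+1)$. The even $l$ form a probability measure $\pi_0$, and the odd $l$ form a probability measure $\pi_1$. Their difference is a multiple of a finite difference of order $K+1$, so their first $K$ moments agree. Draw the $\xi_k$ independently, either all from $\pi_0$ or all from $\pi_1$.

Switch the prior one coordinate at a time. Condition on all coordinates except $\xi_k$, and let $Q$ be the law of the data at $\xi_k=0$. The likelihood ratio with respect to $Q$ is $\prod_{\nu=1}^{mn}(1+\xi_kY_\nu)$. Under $Q$, the $Y_\nu$ are independent and centered, and their variances are bounded by (9).

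Expand the product. The terms of degree at most $K$ cancel between the two priors, and products over distinct index sets are orthogonal. The two averaged likelihood ratios thus have squared $L^2(Q)$ distance at most
$$\sum_{l>K}\frac{(CT^{-\delta})^l}{l!}\le CT^{-4}.$$
Each switch costs $O(T^{-2})$ in total variation, and there are at most $T$ switches. The two mixtures are at distance $o(1)$.

*Step 6: Separation.* The function $\Lambda$ is analytic in $|z|<T$, and its $l$th Taylor coefficient is $O(T^{-l})$, uniformly in $l$. By its symmetry, the odd coefficients are imaginary and the even ones are real. Hence, for $|t|\le1$,
$$|\varphi_\xi(t)|=\varphi_0(t)\big(1-\Theta t^2+O(T^{-4})\big),\qquad\Theta=\frac1\pi\sum_k\int_0^\infty\frac{\arctan(\xi_k\psi_k(r))}{r^3}\,dr. \tag{10}$$

Since $K$ is even, $\arctan^{(K+1)}(0)\ne0$. The mean value theorem for finite differences gives
$$\Gamma:=|\mathbb E_{\pi_1}\Theta-\mathbb E_{\pi_0}\Theta|\ge c\,\eta^{K+1}\sum_k\int_0^\infty\frac{\psi_k(r)^{K+1}}{r^3}\,dr\ge c\,\eta^{K+1}T^{-2}.$$
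Under either prior, $\operatorname{Var}\Theta\le C(T/\Delta)(\Delta T^{-3})^2=o(\Gamma^2)$. By (10), the two priors concentrate on sets of common densities that are $c\Gamma$ apart in $L^2$.

Given an estimator, test between the priors by choosing the nearer set. By Step 5, the two error probabilities of this test sum to at least $1-o(1)$. Under one of the priors, the estimation error is therefore at least $c\Gamma/2$ with probability at least $1/2-o(1)$. Finally, $\Gamma\ge n^{-1/(a-\delta)-o(1)}$, and $\delta$ is arbitrary. ∎

## 5. Examples

Assumption (A3) holds for gamma laws of shape $s$ and for the Laplace law with $s=2$. It also holds for the uniform law on a ball, with $s=(d+1)/2$. Lemma 3 gives $d+1$ uniformly coprime noises in every dimension. We add two examples with only two subjects, in which the noises are understood to be centered.

### 5.1. Two subjects on the line

Let $w_j$ be any density that is supported and $C^1$ on $[a_j,b_j]$, and positive at both endpoints. Integration by parts gives, as $|z|\to\infty$,
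$$iz\,\mathcal Fw_j(z)=w_j(b_j)e^{ib_jz}-w_j(a_j)e^{ia_jz}+o\big(|e^{ib_jz}|+|e^{ia_jz}|\big).$$
The two main terms have equal modulus only on the line
$$\operatorname{Im}z=y_j:=\frac{\log(w_j(b_j)/w_j(a_j))}{b_j-a_j}.$$
Suppose that $y_1\ne y_2$ and that the two transforms have no common zero. Then (A1) and (A2) hold with $\beta=1$, $\kappa=0$ and some $A$.

These conditions are generic. Tilting $w_2$ by $e^{\alpha x}$ moves its line and all its zeros by $i\alpha$. Starting from *any* such pair of densities, both conditions therefore hold for all but countably many $\alpha$.

For $\beta=1$, the minimax exponent is $1/8$ at $s=1$, rises to $2/7$ at $s=5/2$, and falls to $1/10$ at $s=9$.

### 5.2. Two symmetric noises in any dimension

Let the noises be uniform on concentric balls of radii $1$ and $\theta<1$, and let $\beta=(d+1)/2$. Their transforms along any direction are multiples of $B(z)$ and $B(\theta z)$, with $B$ as in Supplement C.

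The positive zeros $z_k$ of $B$ are simple and have gaps tending to $\pi$. In horizontal strips, $|B(z)|\ge c\langle z\rangle^{-\beta}\operatorname{dist}(z,\{\pm z_k\})$. The set of $\theta$ for which $\theta z_k$ is within $k^{-\kappa}$ of a zero has measure $O(k^{-\kappa})$. By the Borel–Cantelli lemma, for almost every $\theta$, (A2) holds for each $\kappa>1$ with some $A$. Theorem 1 then gives a polynomial rate, although the algorithm is not told the shape of either noise.

## 6. Conclusion

For bounded, sharp-edged, uniformly coprime noise, a fixed group of subjects reveals a common density of order $s\le2+d/2$ as accurately, up to logarithms, as if the noise were known. In one dimension, with $\beta\ge1$, we determined the minimax exponent throughout our range of $s$ and found that it decreases beyond $s=5/2$.

We have not determined the exact exponent for $d\ge2$ with $s>2+d/2$, or for $\kappa>0$. Adapting to an unknown edge order $\beta$ also remains open.

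## Supplementary Material

### A. Proof of Lemma 1

We use the Logvinenko–Sereda theorem in the following form (Kovrijkine, 2001, Theorem 1). If $E\subset\mathbb R$ meets every interval of length $A$ in measure at least $1/A$, and $g$ is bounded with spectrum in $[-M,M]$, then
$$\sup_{\mathbb R}|g|\le C(A,M)\sup_E|g|.$$
The device of forming a smooth quotient and estimating its $\bar\partial$ derivative comes from corona-type arguments (Hörmander, 1967).

Fix $q$ and write $y=\operatorname{Im}z$. Let $[c_q-L_0,c_q+L_0]$ be the smallest interval containing the supports of all the $q\cdot v_j$. Put $F(z)=e^{-ic_qz}\varphi_v(zq)$. Since $\varphi_x(rq)\wedge F(r)=0$, the vector $F$ satisfies (3). Hence $L\le L_0\le A$. By (F1) and (A2),
$$\|F(z)\|,\|G(z)\|\le C\langle z\rangle^{-\beta}e^{L_0|y|},\qquad\|F(z)\|\ge c\langle z\rangle^{-\beta-\kappa}e^{L_0|y|}, \tag{11}$$
and $\kappa$ may be omitted when $|y|\ge A$.

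*Step 1: The cross-relation extends to the complex plane.* Let $W=F\wedge G$. For $|r|\le1/\epsilon$, (2) and (3) give
$$|\varphi_u(rq)|\,\|W(r)\|\le2\epsilon A\langle r\rangle^{-\beta}.$$
For $|r|>1/\epsilon$, we have $\|W(r)\|\le A^2\langle r\rangle^{-2\beta}\le A^2\epsilon\langle r\rangle^{s-\beta}$. So $\|W(r)\|\le C\epsilon\langle r\rangle^{s-\beta}$ on $E_q$.

Apply the Logvinenko–Sereda theorem to the entries of $W(r)\operatorname{sinc}^N(r-r_0)$, with an integer $N\ge|s-\beta|$. Evaluating at $r_0$ extends the bound to every real point. The entries of $W$ are transforms of measures on $[-2L_0,2L_0]$, so (F1) yields
$$\|W(z)\|\le C\epsilon\langle z\rangle^{s-\beta}e^{2L_0|y|}. \tag{12}$$

*Step 2: The quotient is nearly analytic.* Define
$$h=F^*G/\|F\|^2,\qquad D=G-hF .$$
Then $F^*D=0$. By (11) and (12),
$$\frac{\|D\|}{\|F\|}=\frac{\|W\|}{\|F\|^2}\le C\epsilon\langle z\rangle^{a+2\kappa}. \tag{13}$$
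Differentiation gives $\bar\partial h=(F')^*D/\|F\|^2$. Adding any multiple of $F$ to $F'$ leaves this expression unchanged.

The function $\Phi(z)=e^{iL_0z}(z+2i)^\beta F(z)$ is bounded for $y\ge-1$. For $y\ge0$, Cauchy's estimate gives $\|\Phi'\|\le C/(1+y)$, while $\|\Phi\|\ge c\langle z\rangle^{-\kappa}$. Therefore
$$|\bar\partial h|\le\frac{\|\Phi'\|}{\|\Phi\|}\,\frac{\|D\|}{\|F\|}\le\frac{C\epsilon\langle z\rangle^b}{1+|y|}. \tag{14}$$
The lower half-plane is treated in the same way. Since $W(0)=0$, the Schwarz lemma also gives $|\bar\partial h|\le C\epsilon|z|$ for $|z|\le1$.

Near zero, $h$ is the average of the ratios $G_j/F_j$ with weights $|F_j|^2/\|F\|^2=1/m+O(|z|)$. Thus
$$h(z)=1+i\tau z+O(|z|^2),\qquad\tau=\mu+c_q,$$
where $\mu$ is the average of the means of the measures found in step 1 of the algorithm.

*Step 3: A contour on which $h$ is bounded.* By (11), $|h|\le C$ for $|y|\ge A$. On the disc $|z|<3A$, the map $z\mapsto T^\beta F(T+z)$ is bounded by $C$, and its norm at $iA$ is at least $c$.

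Analytic maps $f$ with these two properties form a compact family, by Montel's theorem. The functional $\max_{0\le x\le1}\min_{|y|\le A}\|f(x+iy)\|$ is continuous on this family. It is positive because zeros are isolated, so it has a positive minimum.

Hence some $x_0\in[T,T+1]$ satisfies $\|F(x_0+iy)\|\ge cT^{-\beta}$ for all $|y|\le A$. Since $\|F(-\bar z)\|=\|F(z)\|$, we get $|h|\le C$ on the boundary of $\Omega=[-x_0,x_0]\times[-T,T]$.

*Step 4: An approximate Liouville theorem.* The function $(h(z)-1-i\tau z)/z^2$ is bounded near zero and smooth elsewhere. For $0<|z|\le T/2$, the Cauchy–Pompeiu formula gives
$$\frac{h(z)-1-i\tau z}{z^2}=\frac1{2\pi i}\oint_{\partial\Omega}\frac{h(\zeta)\,d\zeta}{\zeta^2(\zeta-z)}-\frac1\pi\iint_\Omega\frac{\bar\partial h(\zeta)}{\zeta^2(\zeta-z)}\,d^2\zeta .$$
Here we used that $(1+i\tau\zeta)/(\zeta^2(\zeta-z))$ has contour integral zero.

The contour term is $O(T^{-2})$. The unit disc contributes $O(\epsilon\log(2+1/|z|))$ to the area term. By (14) and $b\ge2$, the rest of $\Omega$ contributes at most
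$$C\epsilon T^{b-2}\iint_\Omega\frac{d^2\zeta}{(1+|\operatorname{Im}\zeta|)\,|\zeta-z|}\le C\epsilon T^{b-2}(\log T)^2\le CT^{-2}.$$
Since $\epsilon\le T^{-2}$, we obtain
$$|h(z)-1-i\tau z|\le C\langle z\rangle^2T^{-2},\qquad|z|\le T/2.$$

Taking $z=iT/2$, where $|h|\le C$, shows that $|\tau|\le C/T$. So $|h(r)-e^{i\tau r}|\le C\langle r\rangle^2T^{-2}$ for real $|r|\le T/2$. In the same range, (13) gives $\|D\|/\|F\|\le C\langle r\rangle^2T^{-2}$. Finally, $\tilde G=e^{-i\mu r}G$ and $\varphi_v(rq)=e^{ic_qr}F$, so
$$\|\tilde G(r)-\varphi_v(rq)\|=\|G-e^{i\tau r}F\|\le\|D\|+|h-e^{i\tau r}|\,\|F\|\le C\langle r\rangle^2T^{-2}\|\varphi_v(rq)\|.\qquad∎$$

### B. Proof of Lemma 2

By Markov's inequality, each subject's empirical mean of $|x_j|^{1/2}$ is at most $n^2$, except with probability $O(n^{-2})$. Also,
$$|e^{it\cdot x}-e^{it'\cdot x}|\le2|t-t'|^{1/2}|x|^{1/2}.$$
Replacing $t$ by the nearest point of an $n^{-6}$-net of $\{|t|\le n\}$ therefore changes $\hat\varphi_x-\varphi_x$ by $O(1/n)$. The net has $O(n^{7d})$ points. Hoeffding's inequality for the real and imaginary parts, followed by a union bound, proves the claim. ∎

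### C. Proof of Lemma 3

Let $B(\zeta)=\zeta^{1/2-\beta}J_{\beta-1/2}(\zeta)$. This is an even entire function whose zeros are real and nonzero. For $\operatorname{Re}\zeta\ge0$ and $|\zeta|\ge1$,
$$B(\zeta)=\zeta^{-\beta}\big(e^{i\zeta}B_+(\zeta)+e^{-i\zeta}B_-(\zeta)\big),$$
where the $B_\pm$ are analytic and tend to $(2\pi)^{-1/2}e^{\mp i\beta\pi/2}$ at infinity (Watson, 1944). So, for large $|\zeta|$, we have $|B(\zeta)|\le C|\zeta|^{-\beta}e^{|\operatorname{Im}\zeta|}$. The reverse inequality holds, with another constant, when $\operatorname{Im}\zeta$ is bounded away from zero.

The transform $\mathcal Fw_j(zq)$ is a constant multiple of $B(\zeta_j)$, where
$$\zeta_j^2=(z-i\alpha_j\cdot q)^2-\big(|\alpha_j|^2-(\alpha_j\cdot q)^2\big).$$
All its zeros therefore lie on the line $\operatorname{Im}z=\alpha_j\cdot q$. For large $|z|$, we have $\zeta_j=\pm(z-i\alpha_j\cdot q)+O(1/|z|)$.

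Since the $\alpha_j$ affinely span $\mathbb R^d$, for every $z$ and $q$ some $j$ satisfies $|\operatorname{Im}z-\alpha_j\cdot q|\ge c$. Using the asymptotics for large $|z|$ and compactness for bounded $|z|$, we get
$$c\le\langle z\rangle^\beta e^{-|\operatorname{Im}z|}\,\big\|(\mathcal Fw_j(zq))_j\big\|\le C.$$

By (F1), the same bounds hold for the $w_j'$, with adjusted constants, when $\eta_0$ is small. Their support is the unit ball, so $|\operatorname{Im}z|=H(-(\operatorname{Im}z)q)$. Written in terms of $H$, the bounds are invariant under a common translation. After centering we have $H\ge0$, which proves (a).

For (b), choose the branch $\zeta_j=z+O(1)$ for large $z$ in the sector $|\arg z|\le\pi/4$. The functions $\zeta_j^{-\beta}e^{\pm i(\zeta_j-z)}B_\pm(\zeta_j)$ are analytic and $O(|z|^{-\beta})$ there. Cauchy's estimates give the stated bounds on their derivatives. ∎
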